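# On the gap between first-order and second-order pseudoconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract** A second-order pseudoconvex function may have stationary points which are not global minimizers. We determine how many levels can carry such points. For a Fréchet differentiable and twice directionally differentiable second-order pseudoconvex function on an open convex subset of $\mathbf R^n$, $n\ge2$, the stationary values form a set of zero $(n-1)/4$-dimensional Hausdorff measure. We construct such functions, with locally Lipschitz gradient, whose non-minimal stationary values have dimension $(n-1)/4$ if $n\le5$ and fill an interval if $n\ge6$. It follows that, for differentiable problems with a pseudoconvex objective and quasiconvex constraints, second-order and first-order Fritz John pseudoconvexity coincide for almost every right-hand side if $n\le5$, and that this can fail for every $n\ge6$. The upper bound is a case of a sharp theorem on descent of integer order $k\ge2$ for continuous quasiconvex functions.

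**Keywords** Generalized convexity · Second-order pseudoconvex functions · KT and FJ pseudoconvex problems · Stationary values · Hausdorff measure

**Mathematics Subject Classification** 90C26 · 26B25 · 58K05 · 28A78

## 1 Introduction

This article concerns the second-order forms of a criterion of Crouzeix and Ferland [5]. By that criterion, the only obstacle to pseudoconvexity of a differentiable quasiconvex function on an open convex set is a stationary point which is not a global minimizer. We call such a point *false*.

Let $X\subseteq\mathbf R^n$ be open and convex, $n\ge2$. For $b\in\mathbf R^m$ we study the problem

$$\text{Minimize}\quad f(x)\quad\text{subject to}\quad x\in X,\ \ g_i(x)\le b_i,\quad i=1,\dots,m. \tag{P$_b$}$$

Ivanov [8] carried the criterion over to such problems by means of Kuhn-Tucker (KT) and Fritz John (FJ) pseudoconvexity. He also obtained second-order versions, which tolerate false stationary points with a negative second-order directional derivative. The function $x_1|x_1|$ shows that the second-order notions are more general, but all its false points lie on one level. We ask how large the gain can be.

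We prove that a continuous quasiconvex function maps the set of points at which

$$\lim_{t\to+0}t^{-k}\big(f(x+td)-f(x)\big)\in(-\infty,0)\quad\text{for some direction } d$$

onto a set of zero $(n-1)/(2k)$-dimensional Hausdorff measure, for every integer $k\ge2$ (Theorem 2.1). We construct examples in which this image has dimension $(n-1)/(2k)$ if $n\le2k+1$ and contains an interval if $n\ge2k+2$ (Theorem 3.1).

The case $k=2$ answers our question for differentiable data. If $n\le5$, then the KT values of a second-order KT pseudoconvex problem with a quasiconvex objective form a Lebesgue null set. If $n\ge6$, they may fill an interval (Theorem 4.1). If $n\le5$, the objective is pseudoconvex and the constraints are quasiconvex, then second-order FJ pseudoconvexity reduces to the first-order notion for almost every $b$. If $n\ge6$, the two notions may differ on a whole interval of right-hand sides, even with a linear objective and one constraint (Theorem 4.2).

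Second-order pseudoconvex functions were introduced by Ginchev and Ivanov [7], and further optimality conditions for them appear in [9]. We know of no published estimate of their stationary values which uses generalized convexity. The closest results are the refinements of the Morse–Sard theorem, whose role in generic optimality conditions goes back to Spingarn and Rockafellar [15]. For a function with locally Lipschitz gradient, the theorem of Moreira [12], which extends those of Norton [13] and Bates [2], gives the exponent $n/2$. Nonsmooth results in the plane are due to Bourgain, Korobkov, Kristensen [3] and Azagra, Ferrera, Gómez-Gil [1]. With information of second order only, these theorems give a null set for $n\le2$. In our class $n/2$ is replaced by $(n-1)/4$, and no continuity of the gradient is needed.

Several tools are borrowed. We use the parametrization of monotone relations due to Minty [11], and a way of counting pieces of a convex surface which goes back to Dudley [6] and Bronshtein, Ivanov [4]. The examples start from a function on a Cantor set in the manner of Whitney [17]. The new point is that an exact rate of descent forces an approximate monotonicity between supporting hyperplanes of *different* sublevel sets. In effect, the points in question can be counted as if they lay on one convex hypersurface.

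We write $a\cdot b$ for the scalar product, $|a|$ for the Euclidean norm, $\mathcal H^\alpha$ for the $\alpha$-dimensional Hausdorff measure and $\dim$ for Hausdorff dimension. Throughout, $q:=n-1\ge1$ and $k\ge2$ is an integer. The letter $C$ denotes positive constants which depend only on $q$ and $k$.

Section 2 contains the upper bound, Sect. 3 the examples, and Sect. 4 the consequences for (P$_b$).

## 2 The upper bound

### 2.1 Points of descent of order $k$

**Definition 2.1** A function $f:X\to\mathbf R$ is *quasiconvex* if its sublevel sets are convex. It is *strictly quasiconvex* if $f(z)<\max\{f(x),f(y)\}$ whenever $z$ lies strictly between distinct points $x,y\in X$. A differentiable $f$ is *pseudoconvex* if $f(y)<f(x)$ implies $\nabla f(x)\cdot(y-x)<0$.

For a Fréchet differentiable $f$ put

$$f''(x;d):=\lim_{t\to+0}2t^{-2}\big(f(x+td)-f(x)-t\nabla f(x)\cdot d\big).$$

Existence of this derivative always means that the limit is finite. If it exists for all $x$ and $d$, then $f$ is *twice directionally differentiable*.

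**Definition 2.2** ([7,8]) A Fréchet differentiable $f$ is *second-order pseudoconvex* if $f(y)<f(x)$ implies $\nabla f(x)\cdot(y-x)\le0$, with $f''(x;y-x)<0$ in the case of equality. It is *second-order strictly pseudoconvex* if the same conclusion follows from $f(y)\le f(x)$, $y\ne x$.

**Proposition 2.1** ([7, Theorem 4], [8, Proposition 3.1]) *A Fréchet differentiable and twice directionally differentiable second-order pseudoconvex function on $X$ is quasiconvex.*

**Definition 2.3** We denote by $Z_k(f)$ the set of $x\in X$ such that, for at least one direction $d$, the limit of $t^{-k}(f(x+td)-f(x))$ as $t\to+0$ exists and is finite and negative.

Every false stationary point of a second-order pseudoconvex function belongs to $Z_2(f)$.

The next lemma is known in Morse–Sard theory (compare [2,12]). We include its short proof.

**Lemma 2.1** *Let $A\subset\mathbf R^q$ be bounded, $\alpha>1$, and let $F:A\to\mathbf R$ satisfy $|F(a)-F(a')|\le M|a-a'|^\alpha$. Then $\mathcal H^{q/\alpha}(F(A))=0$.*

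*Proof* Extending $F$ to the closure, we may assume that $A$ is compact. Lebesgue null subsets of $A$ clearly have $\mathcal H^{q/\alpha}$-null images.

Let $a$ be a density point of $A$ and $L$ a positive integer. Every $a'\in A$ close enough to $a$ is joined to $a$ by a chain in $A$ with $L$ steps of length at most $3|a-a'|/L$. Hence $|F(a')-F(a)|\le3^\alpha ML^{1-\alpha}|a'-a|^\alpha$. Thus $F(a')-F(a)=o(|a'-a|^\alpha)$.

Given $\eta>0$, Vitali's theorem covers almost all of $A$ by disjoint balls $U_i$ of radii $r_i\le1$, centred in $A$, with $\operatorname{diam}F(A\cap U_i)\le\eta r_i^\alpha$. The sum of the $(q/\alpha)$-th powers of these diameters is at most $\eta^{q/\alpha}\sum r_i^q$. The last sum is bounded independently of $\eta$. □

### 2.2 Systems of supporting hyperplanes

Let $Q$ be a set with functions $f,\zeta:Q\to\mathbf R$ and a bounded map $\xi:Q\to\mathbf R^q$. For $x,y\in Q$ and $v\in\mathbf R^q$ put

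$$\delta^+(x,y):=\big(\max\{f(x)-f(y),0\}\big)^{1/k},\qquad \delta(x,y):=|f(x)-f(y)|^{1/k},$$

$$B_v(x,y):=\zeta(x)-\zeta(y)+v\cdot(\xi(x)-\xi(y)).$$

The quantity $B_v$ is affine in $v$, and

$$B_u(x,y)+B_v(y,x)=B_u(x,y)-B_v(x,y)=(u-v)\cdot(\xi(x)-\xi(y)). \tag{2.1}$$

**Definition 2.4** Let $0<\varepsilon\le1$. These data, together with *slopes* $p(x,s)\in\mathbf R^q$ given for $x\in Q$ and $0<s\le1$, form an *$\varepsilon$-system* if for all $x,y,s$

$$B_{p(x,s)}(x,y)\ge-\varepsilon s-\delta(x,y)^2/s, \tag{2.2}$$

$$B_{p(x,s)}(x,y)\ge-\varepsilon s-(1+\varepsilon)\delta^+(y,x), \tag{2.3}$$

$$B_{p(x,s)}(x,y)\ge s\quad\text{if } s=\delta^+(x,y). \tag{2.4}$$

For $0<\sigma\le1$, a subset of $Q$ is a *$\sigma$-cell* if any two of its points satisfy

$$\delta(x,y)\le\sigma\quad\text{and}\quad B_{p(x,s)}(x,y)\le\sigma\ \text{ for }0<s\le\sigma.$$

For $A\subseteq Q$, we define $\operatorname{cost}(A)$ as the infimum of $\sum\sigma_i^{q/2}$ over all finite or countable coverings of $A$ by $\sigma_i$-cells.

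The cost is countably subadditive. For $0<r\le1$ the data

$$\xi/r,\qquad\zeta/r^2,\qquad f/r^{2k},\qquad p(x,r^2s)/r \tag{2.5}$$

again form an $\varepsilon$-system. Its $\sigma$-cells are the $r^2\sigma$-cells of the original system.

**Lemma 2.2** *Let $f$ be continuous and quasiconvex on $X$, and let $0<\varepsilon\le1$. Then $Z_k(f)$ is a countable union of sets $Q$, each of which carries an $\varepsilon$-system whose function is a positive multiple of $f$ and in which $Q$ is a $1$-cell.*

*Proof* Choose $\gamma\in(0,1)$ so that $\kappa:=(1+\gamma)/(1-\gamma)$ satisfies $\kappa^2\le1+\varepsilon$. For $x\in Z_k(f)$ choose $d(x)$ for which the limit in Definition 2.3 equals $-1$. Put $x_s:=x+sd(x)/(1+\gamma)$. For small $s>0$,

$$f(x_s)>f(x)-s^k>f\big(x+sd(x)/(1-\gamma)\big). \tag{2.6}$$

The convex set $\{u\in X\mid f(u)<f(x_s)\}$ does not contain $x_s$. Hence there is a unit vector $\nu=\nu(x,s)$ with $\nu\cdot(u-x_s)\le0$ on this set.

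For all small $s$ this set contains a fixed closed ball, with centre $x+td(x)$, $t>0$, and radius $\rho>0$. Therefore $\nu\cdot d(x)\le-\rho/t\le-2/M$ for some positive integer $M$. Choose a vector $e$ with rational coordinates and $|d(x)-e|\le\gamma/M$. Then $\nu\cdot e\le-1/M$. We rescale $\nu$ so that

$$\nu\cdot e=-\kappa,\qquad|\nu|\le\kappa M.$$

Choose a rational $s_0\in(0,1]$ such that all the above holds for $0<s\le2s_0$.

We split $Z_k(f)$ into countably many sets $Q$ on which $M,e,s_0$ are constant, $\operatorname{diam}Q\le s_0/(\kappa M)$ and $\delta\le s_0$. Let $x,y\in Q$ and $0<s\le s_0$. Put

$$r:=\big(\max\{s^k+f(y)-f(x),0\}\big)^{1/k}\le2s_0.$$

By (2.6), applied at $y$ and at $x$,

$$f\big(y+rd(y)/(1-\gamma)\big)\le f(y)-r^k\le f(x)-s^k<f(x_s).$$

Both $\nu\cdot d(x)$ and $\nu\cdot d(y)$ differ from $-\kappa$ by at most $\gamma\kappa$. Consequently

$$\nu\cdot(x-y)\ge-\frac{s\,\nu\cdot d(x)}{1+\gamma}+\frac{r\,\nu\cdot d(y)}{1-\gamma}\ge s-(1+\varepsilon)r.$$

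Take linear coordinates $(\xi,\zeta)\in\mathbf R^q\times\mathbf R$ in which $e=(0,-\kappa)$. In these coordinates $\nu(x,s)\cdot(x-y)$ has the form $B_{p(x,s)}(x,y)$. Since $k\ge2$,

$$r\le\big(s^2+\delta^+(y,x)^2\big)^{1/2}\le s+\min\{\delta(x,y)^2/(2s),\ \delta^+(y,x)\}.$$

Also $r=0$ if $s=\delta^+(x,y)$. This gives (2.2)–(2.4) for $s\le s_0$. Finally $\nu\cdot(x-y)\le s_0$, so it remains to apply (2.5) with the factor $\sqrt{s_0}$. □

**Lemma 2.3** *Suppose that an $\varepsilon$-system $Q$ is a $1$-cell. Then $\xi,\zeta,p$ can be changed, without changing the numbers $B_{p(x,s)}(x,y)$, so that $|\xi|\le1$ and $|p|\le18\sqrt q$.*

*Proof* By (2.3), $|B_{p(x,s)}(x,y)|\le3$. Fix $x_0\in Q$ and put $p_0:=p(x_0,1)$. Subtract $\xi(x_0)$ from $\xi$, subtract $p_0$ from all slopes, and add $p_0\cdot\xi$ to $\zeta$. Now $|\zeta(x_0)-\zeta(y)|\le3$ for all $y$. Hence $|p(x,s)\cdot(\xi(x)-\xi(y))|\le9$, and so $|p(x,s)\cdot\xi(y)|\le18$.

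Project the slopes onto the span $V$ of $\xi(Q)$. By John's theorem [10], there is a linear automorphism $L$ of $V$ which places the closed convex hull of $\pm\xi(Q)$ between the centred balls of radii $q^{-1/2}$ and $1$. Replace $\xi$ by $L\xi$ and $p$ by $(L^T)^{-1}p$. □

Let $P(x,s)$ be the closed convex hull of $\{p(x,s')\mid0<s'\le s\}$, and let $\omega(x,s)$ be its diameter. By (2.3),

$$B_v(x,y)\ge-\varepsilon s-(1+\varepsilon)\delta^+(y,x)\quad\text{for all }v\in P(x,s). \tag{2.7}$$

### 2.3 Coverings by cells

We first show that the points whose slopes vary appreciably have small cost.

**Lemma 2.4** *For all $K\ge1$ and $\mu,\eta>0$ there is $\varepsilon_0=\varepsilon_0(q,k,K,\mu,\eta)>0$ with the following property. Let $A$ be a subset of an $\varepsilon$-system, $\varepsilon\le\varepsilon_0$, and let $0<r\le1$. Suppose that for all $x,y\in A$ and $s,s'\in(0,r^2]$*

$$|\xi(x)-\xi(y)|\le Kr,\quad\delta(x,y)\le Kr^2,\quad|p(x,s)-p(y,s')|\le Kr,\quad\omega(x,r^2)\ge\mu r.$$

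*Then $\operatorname{cost}(A)\le\eta r^q$.*

*Proof* By (2.5) we may take $r=1$. We shall choose successively numbers $1=\lambda_0>\lambda_1>\dots>\lambda_{q+1}>0$, and put $\varepsilon_0:=\lambda_{q+1}$.

*Step 1: types.* For $x\in A$ put $v_0:=p(x,1)$. Suppose that $v_0,\dots,v_j$ are chosen. If some $p(x,s)$ with $\lambda_{j+1}\le s\le1$ is at distance greater than $\lambda_{j+1}$ from their affine hull, take it as $v_{j+1}$. Otherwise stop and say that $x$ has type $j$. Necessarily $j\le q$. Let $\bar v(x)$ be the arithmetic mean of $v_0,\dots,v_j$.

Fix a type $j$ and write $\lambda:=\lambda_{j+1}$. Each $v_i$ equals $p(x,s_i)$ with $s_i\ge\lambda_j$. The vectors $v_i-v_0$, $1\le i\le j$, have lengths at most $K$ and Gram determinant at least $\lambda_j^{2j}$. By Cramer's rule, every $p(x,s)$ with $\lambda\le s\le1$ lies within $\lambda$ of a combination $\sum c_iv_i$ with

$$\sum c_i=1,\qquad|c_i|\le\Gamma,$$

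where $\Gamma\ge1$ depends only on $q,K,\lambda_j$. Put $\theta:=1/(4(q+1)\Gamma)$.

Below, $C_j$ denotes constants which depend only on $q,k,K,\mu,\lambda_j$, and in particular not on $\lambda$. Divide the points of type $j$, according to their values, into at most $C_j$ groups on which $\delta\le\theta\lambda_j$.

*Step 2: monotonicity.* Let $x,y$ belong to one group. Put $\delta:=\delta(x,y)$ and $\beta:=\lambda+\theta\delta$. By (2.2), $B_{v_i}(x,y)\ge-\beta$ for all $i$, so $B_{\bar v(x)}(x,y)\ge-\beta$. Likewise $B_{\bar v(y)}(y,x)\ge-\beta$.

Suppose that $f(y)\le f(x)$. If $\delta\ge\lambda$, then (2.4) gives

$$\delta\le B_{p(x,\delta)}(x,y)\le\sum c_i\big(B_{v_i}(x,y)+\beta\big)+K\lambda\le\frac{B_{\bar v(x)}(x,y)+\beta}{4\theta}+K\lambda.$$

The inequality between the outer terms is trivial if $\delta<\lambda$. Using (2.1), we obtain

$$(\bar v(x)-\bar v(y))\cdot(\xi(x)-\xi(y))\ge4\theta(\delta-K\lambda)-2\beta\ge2\theta\delta-3K\lambda. \tag{2.8}$$

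This inequality is symmetric, so it holds for all pairs in the group.

*Step 3: the covering.* Let $o(x)$ be the centroid of $P(x,1)$ in its affine hull. We shall choose $u(x)\in\frac12(o(x)+P(x,1))$ and put

$$W(x):=\xi(x)+\bar v(x)+\tfrac14\theta u(x).$$

Since $\omega(x,1)\ge\mu$, the possible values of $W(x)$ contain a segment of length $\theta\mu/8$. We can therefore choose $u(x)$ so that some coordinate of $W(x)$ is an integer multiple of $\theta\mu/(8\sqrt q)$.

The points $W(x)$ form a set of diameter at most $3K$ which lies on at most $C_j$ hyperplanes. Thus the points of type $j$ split into at most $C_j\lambda^{-(q-1)/2}$ classes, each contained in one group, on which $|W(x)-W(y)|\le\sqrt\lambda$.

We show that every class is a cell. For $x,y$ in a class put $S:=(u(x)-u(y))\cdot(\xi(x)-\xi(y))$. By (2.1) and (2.7), $S\ge-2\lambda-4\delta$. The inequality $4a\cdot a'\le|a+a'|^2$ and (2.8) give

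$$2\theta\delta-3K\lambda+\tfrac14\theta S\le\tfrac14|W(x)-W(y)|^2\le\tfrac14\lambda.$$

Hence $\delta\le4K\lambda/\theta$ and $S\le13K\lambda/\theta$.

The affine function $h(v):=B_v(x,y)+\lambda+2\delta$ is nonnegative on $P(x,1)$. By (2.1) and (2.7) at $y$,

$$h(u(x))\le S+2\lambda+4\delta\le31K\lambda/\theta.$$

By Minkowski's centroid inequality (see [14]), a nonnegative affine function on a compact convex set in $\mathbf R^q$ is at most $q+1$ times its value at the centroid. So

$$h(v)\le(q+1)h(o(x))\le2(q+1)h(u(x))\quad\text{for }v\in P(x,1).$$

The class is therefore a $\sigma$-cell with $\sigma:=62(q+1)K\lambda/\theta$, provided that $\sigma\le1$.

The points of type $j$ thus have cost at most $C_j\lambda^{-(q-1)/2}\lambda^{q/2}=C_j\sqrt{\lambda_{j+1}}$. Given $\lambda_j$, choose $\lambda_{j+1}$ so small that $\sigma\le1$ and this cost is at most $\eta/(q+1)$. □

We turn to points whose slopes vary little. Consider a system normalized as in Lemma 2.3. Choose $p(x)\in\bigcap_{s}P(x,s)$ and put

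$$Y(x):=\xi(x)+p(x),\qquad D(x,y):=\max\big\{|\xi(x)-\xi(y)|,\ \delta(x,y)^{1/2}\big\}.$$

If $0<s\le1$ and $\delta(x,y)\le s$, then

$$B_{p(x)}(x,y)\ge\delta^+(x,y)-\varepsilon s-\frac{\delta(x,y)^2}{s}-\omega(x,s)\,|\xi(x)-\xi(y)|. \tag{2.9}$$

Indeed, if $f(y)<f(x)$, compare $p(x)$ with $p(x,\delta(x,y))$ and use (2.4). Otherwise compare it with $p(x,s)$ and use (2.2).

For $0<r\le1$ we call $x$ *$r$-regular* if $\omega(x,t^2)\le t/64$ for all $t\in[r,1]$.

**Lemma 2.5** *Let $\varepsilon\le1/256$. If $x,y$ are $r$-regular and $D(x,y)\le1/4$, then*

$$D(x,y)\le\max\{2|Y(x)-Y(y)|,\ r/4\}.$$

*Proof* Suppose that $D:=D(x,y)>r/4$. Add the inequalities (2.9) for $(x,y)$ and $(y,x)$, with $s=(4D)^2$. We get

$$(p(x)-p(y))\cdot(\xi(x)-\xi(y))\ge\delta-\Big(32\varepsilon+\frac18+\frac18\Big)D^2\ge\delta-\frac38D^2.$$

Hence $|Y(x)-Y(y)|^2\ge|\xi(x)-\xi(y)|^2+2\delta-\frac34D^2\ge\frac14D^2$. □

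The next lemma combines the two cases.

**Lemma 2.6** *There is $\varepsilon=\varepsilon(q,k)>0$ such that every $\varepsilon$-system $Q$ which is a $1$-cell has a subset $N$ with*

$$\mathcal H^{q/(2k)}(f(N))=0\quad\text{and}\quad\operatorname{cost}(Q\setminus N)\le1/4.$$

*Proof* Normalize $Q$ by Lemma 2.3, and split it into at most $C$ parts on which $D\le1/4$. Let $E$ be one part. Let $w\le1/64$ be a small power of $1/2$. We take $\varepsilon\le w^4$, small enough in terms of $w,q,k$ for the two applications of Lemma 2.4 below. It suffices to find $N\subseteq E$ with $\mathcal H^{q/(2k)}(f(N))=0$ and

$$\operatorname{cost}(E\setminus N)\le Cw\log_2(1/w), \tag{2.10}$$

since $w$ can then be fixed in terms of $q$ and $k$.

*Step 1: removal of points.* A point which is not $w$-regular satisfies $\omega(x,1)\ge w/64$. By Lemma 2.4 with $r=1$ and $K=36\sqrt q$, these points have cost at most $w$. Remove them from $E$.

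We continue in stages $r=w,w/2,w/4,\dots$. At the start of stage $r$, the remaining set $E_r$ consists of $r$-regular points. Among its points which are not $(r/2)$-regular, choose a maximal family whose images under $Y$ have mutual distances greater than $r$. This family is finite. We call its members the *centres* of the stage.

A centre $x$ satisfies $r/128<\omega(x,r^2)\le r/64$. Choose $v_0,v_1\in P(x,r^2)$ at distance $\omega(x,r^2)$. Let $J(x)$ be the middle third of $[v_0,v_1]$, and put $I(x):=\xi(x)+J(x)$. The segment $I(x)$ lies within $r/64$ of $Y(x)$. With $R:=r/w\le1$, define

$$A(x):=\{y\in E_r\mid|Y(y)-Y(x)|\le r\},$$

$$A'(x):=\{y\in A(x)\mid\omega(y,R^2)\ge w^2r\},$$

$$A''(x):=\{y\in A(x)\setminus A'(x)\mid\operatorname{dist}(Y(y),I(x))\le2wr\}.$$

Remove $A'(x)$ and $A''(x)$ for all centres, and let $E_{r/2}$ be the remainder.

A point $y\in E_r$ which is not $(r/2)$-regular lies in some $A(x)$, by maximality. It satisfies $\omega(y,R^2)>r/128\ge w^2r$, so it is removed. The process can therefore continue. Moreover, for every centre $x$ of stage $r$,

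$$\operatorname{dist}(Y(y),I(x))>2wr\quad\text{for all }y\in E_{r/2}. \tag{2.11}$$

*Step 2: the cost of $A'(x)$.* For $y,z\in A(x)$, Lemma 2.5 gives

$$|\xi(y)-\xi(z)|\le4r,\qquad\delta(y,z)\le16r^2,\qquad|p(y)-p(z)|\le6r. \tag{2.12}$$

Also $|p(y,s)-p(y)|\le R/64$ for $s\le R^2$. Thus Lemma 2.4 applies to $A'(x)$ at the scale $R$, with $K=1$, $\mu=w^3$ and $\eta=w^{2q}$. It gives $\operatorname{cost}(A'(x))\le(wr)^q$.

*Step 3: the cost of $A''(x)$.* Put $\rho:=wr$. From (2.9) with $s=R^2$ and from (2.12) we obtain

$$B_{p(y)}(y,z)\ge\delta^+(y,z)-C\rho^2\quad\text{for }y\in A''(x),\ z\in A(x). \tag{2.13}$$

For $y\in A''(x)$ and $v\in[v_0,v_1]$, (2.7) gives $B_v(x,y)\ge-\delta^+(y,x)-17\varepsilon r^2$. Add this to (2.13) with $z=x$. Writing $h(y):=\xi(y)-\xi(x)$, we find

$$(p(y)-v)\cdot h(y)\ge-C\rho^2\quad\text{for all }v\in[v_0,v_1]. \tag{2.14}$$

By the definition of $A''(x)$, there is $v(y)\in J(x)$ with $|p(y)-v(y)+h(y)|\le2\rho$. Taking $v=v(y)$ in (2.14) gives $|h(y)|^2\le2\rho|h(y)|+C\rho^2$. Hence

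$$|h(y)|\le C\rho,\qquad|p(y)-v(y)|\le C\rho.$$

Taking $v=v(y)\pm(v_1-v_0)/3$ then gives $|(v_1-v_0)\cdot h(y)|\le C\rho^2$.

For $y,z\in A''(x)$, the vector $v(y)-v(z)$ is a multiple of $v_1-v_0$ with coefficient in $[-1,1]$. The last three estimates therefore yield

$$B_{p(y)}(y,z)+B_{p(z)}(z,y)=(p(y)-p(z))\cdot(h(y)-h(z))\le C\rho^2.$$

Together with (2.13), this gives $\delta(y,z)\le C\rho^2$ and $B_{p(y)}(y,z)\le C\rho^2$. Replacing $p(y)$ by $p(y,s)$ with $s\le R^2$ changes the latter quantity by at most $4\rho^2$. For small $w$ we have $C\rho^2\le R^2$. Hence $A''(x)$ is a $C\rho^2$-cell, and its cost is at most $C(wr)^q$.

*Step 4: summation.* Let $U(x)$ be the open $wr$-neighbourhood of $I(x)$. Its volume is at least $w^{q-1}r^q/C$, and it lies within $r/4$ of $Y(x)$. The sets $U(x)$ of one stage are thus disjoint. By (2.11), they are also disjoint from those of every stage $r'\le wr$.

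So no point belongs to more than $\log_2(1/w)$ of these sets. They all lie in a ball of radius $C$. Summing over the centres of all stages, we get

$$\sum(wr)^q\le Cw\sum\operatorname{vol}U(x)\le Cw\log_2(1/w).$$

This proves (2.10) for $N:=\bigcap_rE_r$.

The points of $N$ are $r$-regular for every $r$. By Lemma 2.5,

$$|f(x)-f(y)|\le\big(2|Y(x)-Y(y)|\big)^{2k}\quad\text{for }x,y\in N.$$

Thus $f=F\circ Y$ on $N$, where $F$ satisfies the hypothesis of Lemma 2.1 with $\alpha=2k$. Hence $\mathcal H^{q/(2k)}(f(N))=0$. □

**Theorem 2.1** *Let $f$ be continuous and quasiconvex on an open convex set $X\subseteq\mathbf R^n$, $n\ge2$, and let $k\ge2$ be an integer. Then*

$$\mathcal H^{(n-1)/(2k)}\big(f(Z_k(f))\big)=0.$$

*In particular, $f(Z_k(f))$ is Lebesgue null if $n\le2k+1$.*

*Proof* Take $\varepsilon$ from Lemma 2.6. By Lemma 2.2 it suffices to treat an $\varepsilon$-system $Q$ which is a $1$-cell.

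By Lemma 2.6 and (2.5), every $\sigma$-cell is covered, apart from a set with $\mathcal H^{q/(2k)}$-null image, by $\sigma_i$-cells with $\sum\sigma_i^{q/2}\le\frac12\sigma^{q/2}$. Repeat this $j$ times. Apart from a set with null image, $Q$ is then covered by cells $Q_i$ with $\sum\sigma_i^{q/2}\le2^{-j}$. Since $\operatorname{diam}f(Q_i)\le\sigma_i^k$,

$$\sum\big(\operatorname{diam}f(Q_i)\big)^{q/(2k)}\le2^{-j}.$$

Letting $j\to\infty$ completes the proof. □

**Corollary 2.1** *The stationary values of a Fréchet differentiable and twice directionally differentiable second-order pseudoconvex function on $X$ form an $\mathcal H^{(n-1)/4}$-null set.*

*Proof* The function is quasiconvex by Proposition 2.1. Its false stationary points lie in $Z_2(f)$, and its global minimizers contribute at most one value. □

Quasiconvexity cannot be omitted from Theorem 2.1: for $f(x)=x_1-x_2^2$ we have $f(Z_2(f))=\mathbf R$.

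## 3 Examples attaining the bound

We begin with a construction of Whitney's type.

**Lemma 3.1** *There are a compact set $\Theta\subset[1,2]^q$ and a function $T:\Theta\to\mathbf R$ with $|T(c)-T(c')|\le C|c-c'|^{2k}$, such that $T(\Theta)=[0,1]$ if $q>2k$, and $\dim T(\Theta)\ge q/(2k)$ if $q\le2k$.*

*Proof* Put $r_j:=2^{-j}/(j+1)$. Start from $[1,2]^q$. In each cube of generation $j-1$, keep the $2^q$ corner cubes of side $r_j$ and number them $0,\dots,2^q-1$. Their mutual distances are at least

$$\gamma_j:=r_{j-1}-2r_j=\frac{2^{1-j}}{j(j+1)}.$$

The points $c$ of the resulting Cantor set $\Theta$ correspond to sequences of digits $c_j$. Define

$$T(c):=\sum_{j\ge1}c_j\tau_j,\qquad\tau_j:=\begin{cases}2^{-qj},&q>2k,\\ \gamma_j^{2k},&q\le2k.\end{cases}$$

In both cases $\tau_j\ge2^q\tau_{j+1}$ and $\tau_j\le C\gamma_j^{2k}$. If $c,c'$ first differ in the $j$-th digit, then

$$|T(c)-T(c')|\le2^q\tau_j\le C|c-c'|^{2k}.$$

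For $q>2k$, expansions in base $2^q$ show that $T(\Theta)=[0,1]$.

Let $q\le2k$. The images of the cubes of generation $j$ lie in intervals of length $\tau_j$ whose left endpoints are at least $\tau_j$ apart. Give each such cube the mass $2^{-qj}$, and transport this measure by $T$. An interval of length $l\in(\tau_{j+1},\tau_j]$ has mass at most $3\cdot2^{-qj}$. This is $O(l^\alpha)$ for each $\alpha<q/(2k)$, so the mass distribution principle gives the claim. □

**Theorem 3.1** *Let $n\ge2$ and $k\ge2$. There is a strictly quasiconvex function $f:\mathbf R^n\to\mathbf R$ with locally Lipschitz gradient whose stationary points form a compact set $Z\subseteq Z_k(f)$ such that*

(a) *$\dim f(Z)=(n-1)/(2k)$ if $n\le2k+1$;*

(b) *$f(Z)=[0,1]$ if $n\ge2k+2$.*

*For $k=2$ this function is twice directionally differentiable and second-order strictly pseudoconvex.*

*Proof* *Step 1: auxiliary functions.* Take $\Theta$ and $T$ from Lemma 3.1, and put $\rho(\xi):=\operatorname{dist}(\xi,\Theta)$. By Whitney's extension theorem [16, Chap. VI, Theorem 4], $T$ extends to a $C^{2k-1}$ function on $\mathbf R^q$ whose derivatives of order $2k-1$ are Lipschitz and whose derivatives of orders $1,\dots,2k-1$ vanish on $\Theta$. Hence

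$$|T(\xi)-T(c)|\le C|\xi-c|^{2k}\ \ (c\in\Theta),\qquad|\nabla T|\le C\rho^{2k-1},\qquad|\nabla^2T|\le C\rho^{2k-2}.$$

Let $a$ be the square of the regularized distance to $\Theta$ [16, Chap. VI, Theorem 2]. It vanishes on $\Theta$. Off $\Theta$ it is smooth and satisfies

$$\rho^2/C\le a\le C\rho^2,\qquad|\nabla a|\le C\rho,\qquad|\nabla^2a|\le C.$$

We shall use the following observation. Suppose that a function $\psi$ is $C^2$ off $\Theta$ and

$$|\nabla\psi|\le C\rho,\quad|\nabla^2\psi|\le C\ \text{ off }\Theta,\qquad|\psi(\xi)-\psi(c)|\le C|\xi-c|^2\ \text{ for }c\in\Theta. \tag{3.1}$$

Then $\psi$ is differentiable, $\nabla\psi=0$ on $\Theta$, and $\nabla\psi$ is $C$-Lipschitz. For the last assertion, use the Hessian bound on segments which miss $\Theta$, and the gradient bound at the endpoints of segments which meet $\Theta$.

In particular, $\nabla a$ is Lipschitz. Also $a^2$ is $C^2$, because its gradient is $O(\rho^3)$ and its Hessian off $\Theta$ is $O(\rho^2)$.

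Define

$$G(s,a):=s(s^2+a^2)^{(k-1)/2},\qquad F(s,\xi):=G(s,a(\xi))+T(\xi).$$

For each $\xi$, the map $s\mapsto F(s,\xi)$ is an increasing bijection of $\mathbf R$. Let $\psi_t(\xi)$ be the solution of $F(s,\xi)=t$.

*Step 2: the functions $\psi_t$ satisfy (3.1) uniformly in $t$.* Let $\xi\notin\Theta$ and put $N:=(s^2+a(\xi)^2)^{1/2}$. Then $\rho^2\le CN$. The function $G$ is homogeneous of degree $k$ and smooth away from the origin. Hence

$$F_s\ge N^{k-1},\qquad|F_\xi|\le CN^{k-1}\rho,$$

$$|F_{ss}|\le CN^{k-2},\qquad|F_{s\xi}|\le CN^{k-2}\rho,\qquad|F_{\xi\xi}|\le CN^{k-1}.$$

Implicit differentiation gives $|\nabla\psi_t|\le C\rho$ and

$$|\nabla^2\psi_t|\le\frac{|F_{\xi\xi}|+2|F_{s\xi}||\nabla\psi_t|+|F_{ss}||\nabla\psi_t|^2}{F_s}\le C.$$

Now let $c\in\Theta$ and $s:=\psi_t(\xi)$. Define $s^*$ by $G(s^*,0)=G(s,a(\xi))$. The numbers $s$ and $s^*$ have the same sign, and $|s|\le|s^*|\le|s|+a(\xi)$. Moreover,

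$$|G(s^*,0)-G(\psi_t(c),0)|=|T(\xi)-T(c)|\le C|\xi-c|^{2k}.$$

The inverse of $G(s,0)=s|s|^{k-1}$ is Hölder continuous on $\mathbf R$ with exponent $1/k$. Therefore $|\psi_t(\xi)-\psi_t(c)|\le C|\xi-c|^2$, as required.

*Step 3: the function.* By Step 2 there is $\Lambda>0$ such that

$$\varphi_t(\xi):=\psi_t(\xi)-\Lambda|\xi|^2$$

is strictly concave for every $t\in\mathbf R$. For $x=(\xi,z)\in\mathbf R^q\times\mathbf R$ put

$$f(\xi,z):=F\big(z+\Lambda|\xi|^2,\ \xi\big),\qquad Z:=\{(c,-\Lambda|c|^2)\mid c\in\Theta\}.$$

The gradients of $G$, $a$ and $T$ are locally Lipschitz, and hence so is $\nabla f$. Outside $Z$ the function $f$ is $C^2$ and $f_z>0$.

The inequalities $f(\xi,z)\le t$ and $f(\xi,z)<t$ are equivalent to $z\le\varphi_t(\xi)$ and $z<\varphi_t(\xi)$, respectively. Thus $f$ is strictly quasiconvex.

Put $\nu(x):=(-\nabla\varphi_t(\xi),1)$ with $t=f(x)$. Strict concavity gives

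$$y\ne x,\ f(y)\le f(x)\quad\Longrightarrow\quad\nu(x)\cdot(y-x)<0. \tag{3.2}$$

If $x\notin Z$, then $\nabla f(x)=f_z(x)\nu(x)\ne0$. If $x=(c,-\Lambda|c|^2)\in Z$, then $\nu(x)=(2\Lambda c,1)$, and the homogeneity of $G$ gives

$$\lim_{t\to+0}t^{-k}\big(f(x+td)-f(x)\big)=(\nu(x)\cdot d)\,|\nu(x)\cdot d|^{k-1}. \tag{3.3}$$

So $Z$ is the set of stationary points, $Z\subseteq Z_k(f)$, and $f(Z)=T(\Theta)$. Claims (a) and (b) follow from Lemma 3.1 and Theorem 2.1.

Let $k=2$. The derivative $f''(x;d)$ exists outside $Z$ because $f$ is $C^2$ there, and it exists on $Z$ by (3.3). Let $y\ne x$ and $f(y)\le f(x)$. If $x\notin Z$, then (3.2) gives $\nabla f(x)\cdot(y-x)<0$. If $x\in Z$, then $\nabla f(x)=0$, and (3.2), (3.3) give $f''(x;y-x)<0$. □

For $k=2$ these examples cannot be twice Fréchet differentiable. A second-order Taylor expansion at $x\in Z_2(f)$ would give $f(x\pm td)<f(x)$ for some $d$ and all small $t>0$, which is impossible for a quasiconvex function.

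## 4 Second-order pseudoconvex problems

In this section $f$ and $g_i$ are Fréchet differentiable on $X$. A feasible point $x$ of (P$_b$) is an *FJ point* if

$$\lambda\nabla f(x)+\sum\mu_i\nabla g_i(x)=0$$

for some nonnegative multipliers, not all zero, where the sum is over the constraints active at $x$. It is a *KT point* if one can take $\lambda=1$.

**Definition 4.1** ([8]) Consider all feasible $x,y$ with $f(y)<f(x)$, put $d:=y-x$, and let $i$ range over the constraints active at $x$. The problem (P$_b$) is

(i) *FJ pseudoconvex* if always $\nabla f(x)\cdot d<0$ and $\nabla g_i(x)\cdot d<0$;

(ii) *second-order KT pseudoconvex* if always $\nabla f(x)\cdot d\le0$, with $f''(x;d)<0$ in the case of equality, and $\nabla g_i(x)\cdot d\le0$, with $g_i''(x;d)\le0$ in the case of equality;

(iii) *second-order FJ pseudoconvex* if (ii) holds with $g_i''(x;d)<0$ in place of $g_i''(x;d)\le0$.

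### 4.1 Second-order KT pseudoconvex problems

Under first-order KT pseudoconvexity every KT point is optimal [8], so the objective takes at most one value at KT points. The second-order counterpart is as follows.

**Theorem 4.1** *Let $n\ge2$.*

(a) *If $f$ is quasiconvex on $X$ and* (P$_b$) *is second-order KT pseudoconvex, then the values of $f$ at KT points form an $\mathcal H^{(n-1)/4}$-null set. This set is Lebesgue null if $n\le5$.*

(b) *There is such a problem, with a ball as its feasible set, whose values at nonoptimal KT points form a set of dimension $(n-1)/4$ if $n\le5$, and contain $[0,1]$ if $n\ge6$. Its objective is strictly quasiconvex and twice directionally differentiable, and has a locally Lipschitz gradient.*

*Proof* Claim (a). Let $x$ be a nonoptimal KT point, and take a feasible $y$ with $f(y)<f(x)$. Then

$$0\ge\nabla f(x)\cdot(y-x)=-\sum\mu_i\nabla g_i(x)\cdot(y-x)\ge0.$$

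Hence $f''(x;y-x)<0$ and $x\in Z_2(f)$. Theorem 2.1 applies, and the optimal points add at most one value.

Claim (b). Minimize the function of Theorem 3.1, with $k=2$, subject to $|x|^2\le b$, where the ball contains $Z$ in its interior. The objective is second-order pseudoconvex and the constraint is strictly convex, so (ii) holds. Every point of $Z$ is a KT point with zero multiplier. None is optimal, because $f$ is strictly increasing in the last variable. The claim follows from Theorem 3.1 and (a). □

### 4.2 Second-order FJ pseudoconvex problems

**Theorem 4.2** *Let $n\ge2$.*

(a) *Let $g_1,\dots,g_m$ be quasiconvex on $X$. There are $\mathcal H^{(n-1)/4}$-null sets $N_i\subset\mathbf R$, depending only on $g_i$, with the following property. If $f$ is pseudoconvex and $b_i\notin N_i$ for all $i$, then* (P$_b$) *is second-order FJ pseudoconvex if and only if it is FJ pseudoconvex. For $n\le5$ this equivalence holds for almost every $b\in\mathbf R^m$.*

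(b) *There are a linear objective and a single strictly quasiconvex, twice directionally differentiable constraint with locally Lipschitz gradient such that* (P$_b$) *is second-order FJ pseudoconvex for every $b\in\mathbf R$. The set of $b$ for which it is not FJ pseudoconvex has dimension $(n-1)/4$ if $n\le5$, and contains $[0,1]$ if $n\ge6$.*

*Proof* Claim (a). Put $N_i:=g_i(Z_2(g_i))$. These sets are null by Theorem 2.1. Clearly (i) implies (iii).

Assume (iii), and take $x,y,d,i$ as in Definition 4.1. Pseudoconvexity of $f$ gives $\nabla f(x)\cdot d<0$. If $\nabla g_i(x)\cdot d=0$, then $g_i''(x;d)<0$. In that case $x\in Z_2(g_i)$ and $b_i=g_i(x)\in N_i$, contrary to the assumption. Hence (i) holds.

Claim (b). Let $g$ be the function of Theorem 3.1 with $k=2$. Minimize $-z$ subject to $g(\xi,z)\le b$. Since $g$ is second-order strictly pseudoconvex, (iii) holds for every $b$.

Let $b=T(c)$ with $c\in\Theta$. The constraint is active at $x=(c,-\Lambda|c|^2)$ and $\nabla g(x)=0$, so $x$ is an FJ point. The feasible set is $\{z\le\varphi_b(\xi)\}$, and $\nabla\varphi_b(c)=-2\Lambda c\ne0$. Thus some feasible $y$ has a smaller objective value than $x$. Since $\nabla g(x)\cdot(y-x)=0$, condition (i) fails.

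The exceptional set therefore contains $T(\Theta)$. Lemma 3.1 and (a) complete the proof. □

For $n\ge6$, the problem in (b) thus has a nonoptimal first-order FJ point for every $b\in[0,1]$, although all its second-order FJ points are global minimizers by [8, Theorem 3.5].
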